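\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\td}{\tilde d}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{A Short Convergence Proof for\\ Interpolated Discrepancy Data Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolated Discrepancy Data Assimilation (IDDA) recovers the state of a dissipative PDE from sparse data by feeding the interpolated model--data mismatch into both the nonlinearity and a nudging term. Wu, Godinez, Gyrya, and Hyman proved exponential convergence for a window of nudging strengths, assuming linear dissipation, an $L^2$-Lipschitz nonlinearity, a first-order interpolation error bound, and exact observations. We give a shorter proof under the same assumptions. Adding a multiple of the identity to the nonlinearity absorbs the nudging term exactly, so that term needs no estimate of its own. The coercivity lemma of the original proof is no longer required, and the decay rate comes from maximizing one quadratic. This rate is strictly larger than the original one with its general constant $\alpha=1/2$, and it is positive on a wider window. A one-dimensional example shows that its maximum over the nudging strength cannot be improved under these assumptions.
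\end{abstract}

\section{Introduction}
\label{sec:introduction}

A forecast needs the full state of a system, whereas a sensor network reports only a few of its values. Continuous data assimilation supplies the missing information by running a copy of the model and correcting it as measurements arrive. A convergence theorem tells the user how strong the correction should be and how closely the sensors must be spaced.

In the approach of Azouani, Olson, and Titi (AOT)~\cite{AOT}, which builds on the feedback control scheme of~\cite{AT}, the correction is a forcing term proportional to the interpolated error. Recent work treats this approach for general semilinear parabolic equations~\cite{DHPZ} and for finite-dimensional surrogate models~\cite{LS}. Measurements can also enter through the nonlinearity, as in the direct insertion of Fourier modes~\cite{OT} and in the finite-dimensional observers of Arcak and Kokotovi\'c~\cite{AK}.

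Wu, Godinez, Gyrya, and Hyman~\cite{WGGH} introduced \emph{Interpolated Discrepancy Data Assimilation} (IDDA), in which the interpolated error enters in both ways. Their main theorem~\cite[Theorem~2.7]{WGGH} gives exponential convergence in $L^2$. Its proof, the only one we know, first establishes a coercivity lemma for the interpolation operator. It then bounds the nonlinear and nudging terms separately and divides the available dissipation between them.

Our proof rests on the observation that these two terms are really one. With nudging strength $\lambda$, the IDDA equation for a splitting $\mcf+\mcd$ of the model is the IDDA equation \emph{without nudging} for the splitting $(\mcf+\lambda I)+(\mcd-\lambda I)$. A single Lipschitz bound therefore does the work of the lemma and of both estimates.

Shifting by a multiple of the identity is a standard device. So is writing the interpolated error as the full error minus a remainder, which is done in~\cite[Proposition~1]{AOT} and~\cite[Section~4]{AT}, and for sampled-data control in~\cite{FB}. For ordinary nudging, that decomposition gives a damping coefficient $\lambda-O(\lambda^2h^2)$ at resolution $h$; see, for example, the proof of~\cite[Theorem~2.7]{DHPZ}. What we add is that in IDDA the remainder merges with the nonlinear term, together with the proof and the rate that follow.

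Section~\ref{sec:methods} states the assumptions and proves the theorem. Section~\ref{sec:example} tests the constants on an explicit solution. Section~\ref{sec:limitations} describes the scope of the result, and Section~\ref{sec:conclusion} concludes.

\section{Continuous Data Assimilation Methods}
\label{sec:methods}

Let $\Omega\subset\mathbb{R}^n$ be a bounded domain, and impose periodic or homogeneous Dirichlet boundary conditions. The \emph{reference solution} $u$ solves
\begin{equation}\label{eq:reference}
u_t=\mcf[u]+\mcd[u].
\end{equation}
Given a nudging strength $\lambda>0$, the \emph{assimilated solution} $v$ solves the IDDA equation
\begin{equation}\label{eq:idda}
v_t=\mcf[v+\td]+\mcd[v]+\lambda\td,\qquad d:=u-v.
\end{equation}
Here $\tilde f$ is the interpolant built from the observations of $f$ at spacing $h$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$.

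\subsection{Standing Assumptions}

We use the four hypotheses of~\cite[Section~2.1]{WGGH}. The constants $\mu$, $L$, $C$, and $h$ are positive, and each inequality is required for sufficiently smooth functions.

\begin{assumption}[Dissipation]\label{as:D}
The operator $\mcd$ is linear, and $\langle\mcd[\phi],\phi\rangle\le-\mu\|\nabla\phi\|^2$ when $\phi$ satisfies the boundary conditions.
\end{assumption}

\begin{assumption}[Lipschitz Nonlinearity]\label{as:F}
$\|\mcf[\phi]-\mcf[\psi]\|\le L\|\phi-\psi\|$.
\end{assumption}

\begin{assumption}[Interpolation Error]\label{as:I}
$\|f-\tilde f\|\le Ch\|\nabla f\|$.
\end{assumption}

\begin{assumption}[Exact Observations]\label{as:O}
The values $u(x_k,t)$ at the observation points $x_k$ are known without error for all $t\ge0$. Thus $\td$ in~\eqref{eq:idda} is the interpolant of the true error.
\end{assumption}

As in~\cite{WGGH}, the solutions are taken to exist and to be regular enough for an energy estimate. Precisely, we use that $\|d\|^2$ is locally absolutely continuous on $[0,\infty)$ with derivative $2\langle d_t,d\rangle$, and that for almost every $t$ the inequalities above apply to $d$ and to the pair $u$, $v+\td$. We abbreviate the diffusion rate at the observation scale by
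\[
K:=\frac{\mu}{C^2h^2}.
\]

\subsection{Convergence Theory for IDDA}

The second assertion below is~\cite[Theorem~2.7]{WGGH}. Remark~\ref{rem:alpha} and Proposition~\ref{prop:alpha} account for the constant $\alpha$ in it.

\begin{theorem}[IDDA Exponential Convergence]\label{thm:main}
Let $u$ and $v$ solve~\eqref{eq:reference} and~\eqref{eq:idda} under Assumptions~\ref{as:D}--\ref{as:O}. For every $\lambda>0$ and $t\ge0$,
\begin{equation}\label{eq:rate}
\|d(t)\|\le e^{-\gamma_*t}\|d(0)\|,\qquad
\gamma_*=\lambda-\frac{(L+\lambda)^2}{4K}.
\end{equation}
In particular, with $\alpha=1/2$, the condition
\begin{equation}\label{eq:window}
\frac{L^2C^2h^2}{2\alpha\mu}<\lambda<\frac{\mu}{C^2h^2}
\end{equation}
implies
\begin{equation}\label{eq:original}
\|d(t)\|\le e^{-\gamma t}\|d(0)\|,\qquad
\gamma=\lambda\alpha-\frac{L^2C^2h^2}{2\mu}>0.
\end{equation}
\end{theorem}

\begin{proof}
The map $\mcf_\lambda[w]:=\mcf[w]+\lambda w$ has Lipschitz constant at most $L+\lambda$. In terms of it, \eqref{eq:reference} and~\eqref{eq:idda} read
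\[
u_t+\lambda u=\mcf_\lambda[u]+\mcd[u],\qquad
v_t+\lambda v=\mcf_\lambda[v+\td]+\mcd[v].
\]
The two arguments of $\mcf_\lambda$ differ by $d-\td$, whose norm is at most $Ch\|\nabla d\|$. Subtracting the equations and pairing with $d$, we get
\begin{equation}\label{eq:energy}
\frac12\ddt\|d\|^2+\lambda\|d\|^2
\le (L+\lambda)Ch\|d\|\,\|\nabla d\|-\mu\|\nabla d\|^2
\le \frac{(L+\lambda)^2}{4K}\|d\|^2,
\end{equation}
since $bs-\mu s^2\le b^2/(4\mu)$ for all real $b$ and $s$. Hence $e^{2\gamma_*t}\|d(t)\|^2$ is nonincreasing, which is~\eqref{eq:rate}. For $\alpha=1/2$, condition~\eqref{eq:window} says that $L^2/K<\lambda<K$, and then
\[
\gamma_*\ge\lambda-\frac{L^2+\lambda^2}{2K}>\frac{\lambda}{2}-\frac{L^2}{2K}=\gamma>0.\qedhere
\]
\end{proof}

\begin{remark}[The Constant $\alpha$]\label{rem:alpha}
In~\cite{WGGH}, the symbol $\alpha\ge1/2$ denotes the constant in the inequality
\begin{equation}\label{eq:coercive}
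\langle\tilde f,f\rangle\ge\alpha\|f\|^2-\frac{C^2h^2}{2}\|\nabla f\|^2
\end{equation}
of their Lemma~2.5, which we have not used. Their proof of the theorem takes $\alpha=1/2$. The lemma itself sets $\alpha=(1+c)/2$, where $c\ge0$ satisfies $\|\tilde f\|\ge c\|f\|$ for all $f$. For finitely many sensors this is again $1/2$, because a nonzero function that vanishes at every sensor has $\tilde f=0$. Moreover, Section~\ref{sec:example} shows that, for each $\alpha>1/2$, the standing assumptions and~\eqref{eq:window} do not imply~\eqref{eq:original}.
\end{remark}

A larger $\alpha$ is thus an additional hypothesis on the interpolant. We include that case so that every reading of the original statement is covered. Here the argument is the calculation of~\cite{WGGH}, arranged like~\eqref{eq:energy}.

\begin{proposition}[Other Values of $\alpha$]\label{prop:alpha}
In the setting of Theorem~\ref{thm:main}, suppose also that~\eqref{eq:coercive} holds with some $\alpha>1/2$. Then~\eqref{eq:window} implies~\eqref{eq:original} for this $\alpha$.
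\end{proposition}

\begin{proof}
Pair the difference of~\eqref{eq:reference} and~\eqref{eq:idda} with $d$. The added hypothesis and $\lambda C^2h^2<\mu$ give
\[
\frac12\ddt\|d\|^2+\lambda\alpha\|d\|^2
\le LCh\|d\|\,\|\nabla d\|-\frac{\mu}{2}\|\nabla d\|^2
\le\frac{L^2}{2K}\|d\|^2 .
\]
So $e^{2\gamma t}\|d(t)\|^2$ is nonincreasing, and $\gamma>0$ by~\eqref{eq:window}.
\end{proof}

\subsection{Comparison and Interpretation}

The proof is now complete, and the rest of the paper interprets the rate~\eqref{eq:rate}.

\paragraph{Comparison with the original proof.}
The argument of~\cite{WGGH} derives~\eqref{eq:coercive} by expanding $\|f-\tilde f\|^2$ and applies it to the nudging term. Half of the dissipation absorbs the resulting gradient term, which requires $\lambda\le K$. A weighted Young inequality spends the other half on the nonlinear term. Estimate~\eqref{eq:energy} has only one term to absorb, so it needs no lemma, no division of the dissipation, and no restriction on $\lambda$. It also keeps the full damping $\lambda\|d\|^2$, of which~\eqref{eq:coercive} with $\alpha=1/2$ keeps half. As $h\to0$ with the other constants fixed, $\gamma_*$ tends to $\lambda$, whereas $\gamma$ tends to $\lambda/2$.

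\paragraph{Choice of the nudging strength.}
The rate can be written as
\[
\gamma_*=K-L-\frac{(\lambda+L-2K)^2}{4K}.
\]
It is positive exactly when $L<K$ and
\[
\bigl(\sqrt K-\sqrt{K-L}\bigr)^2<\lambda<\bigl(\sqrt K+\sqrt{K-L}\bigr)^2 .
\]
As $L/K\to0$, these endpoints are asymptotic to $L^2/(4K)$ and $4K$. The window $L^2/K<\lambda<K$ therefore gains a factor of four at each end in that limit. For $L<K$, the best guaranteed rate is $K-L$, attained at $\lambda=2K-L$.

\paragraph{Comparison with interpolated AOT.}
Under the same assumptions, ordinary nudging has the guaranteed rate $\gamma_{\mathrm{AOT}}=\lambda-L-\lambda^2/(4K)$; see Appendix~\ref{sec:aot}. Thus
\[
\gamma_*-\gamma_{\mathrm{AOT}}=L\Bigl(1-\frac{L+2\lambda}{4K}\Bigr),
\]
and the guarantee for IDDA is the stronger one when $L+2\lambda<4K$. For $L<K$, both guarantees have the maximum $K-L$, which IDDA reaches at a smaller nudging strength.

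\section{An Explicit Example}
\label{sec:example}

We test the constants on a solution that the sensors cannot see. Take $\Omega=(0,1)$ with Dirichlet conditions, $\mcd[u]=\mu u_{xx}$, and $\mcf[u]=Lu$. Let $h=1/N$ for an integer $N\ge2$, and use piecewise linear interpolation at the points $x_k=kh$, $0\le k\le N$.

Only Assumption~\ref{as:I} needs checking. On each cell, $f-\tilde f$ vanishes at both ends, and $(\tilde f)'$ is the mean of $f'$. Wirtinger's inequality states that $\|g\|_{L^2(J)}\le(h/\pi)\|g'\|_{L^2(J)}$ for $g\in H_0^1(J)$ on an interval $J$ of length $h$. Applying it on each cell gives
\[
\|f-\tilde f\|\le\frac h\pi\|f'-(\tilde f)'\|\le\frac h\pi\|f'\|.
\]
We may therefore take $C=1/\pi$, so that $K=\mu\pi^2/h^2$. Now set
\[
u(x,t)=e^{-(K-L)t}\sin(\pi x/h),\qquad v(x,t)=0 .
\]
The error vanishes at every $x_k$, so $\td=0$. The pair solves~\eqref{eq:reference} and~\eqref{eq:idda} for every $\lambda$, and
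\[
\|d(t)\|=e^{-(K-L)t}\|d(0)\|.
\]
Consequently, neither the condition $L<K$ nor the optimized rate $K-L$ can be improved under the standing assumptions. When $L=K$ the error does not decay, although the window~\eqref{eq:window}, which becomes $K/(2\alpha)<\lambda<K$, is nonempty for every $\alpha>1/2$. This proves the last claim of Remark~\ref{rem:alpha}.

\section{Limitations and Future Directions}
\label{sec:limitations}

Like the original theorem, Theorem~\ref{thm:main} estimates given solutions and does not address their existence. The example establishes the sharpness of~\eqref{eq:rate} at $\lambda=2K-L$, and we make no sharpness claim for other values of $\lambda$.

The standing assumptions also limit the applications. An advective term such as $uu_x$ is not Lipschitz on $L^2$, so the Burgers, Kuramoto--Sivashinsky, and Navier--Stokes equations simulated in~\cite{WGGH} need further estimates. In two or more dimensions the $H^1$ norm does not control point values, and nodal data are usually treated with an $H^2$ bound in place of Assumption~\ref{as:I}; see~\cite{AOT}. Our proof uses no property of $f\mapsto\tilde f$ beyond that assumption, so it applies equally to local averages and spectral projections that satisfy it. The rewriting in terms of $\mcf_\lambda$ is purely algebraic and remains available when these hypotheses fail.

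\section{Summary and Conclusions}
\label{sec:conclusion}

In IDDA, nudging amounts to moving a multiple of the identity between the two parts of the model. Under the assumptions of~\cite{WGGH}, this reduces the convergence theorem to the single estimate~\eqref{eq:energy}. That estimate gives the rate $\lambda-(L+\lambda)^2C^2h^2/(4\mu)$. When $LC^2h^2<\mu$, its maximum over $\lambda$ is positive and is the best rate that those assumptions allow.

\appendix

\section{Convergence Analysis for Interpolated AOT}
\label{sec:aot}

We record the bound used in the comparison above. The argument is the usual one for nudging (compare~\cite{AOT,DHPZ}), and Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}[AOT Error Bound]
Under the standing assumptions, let $u$ solve~\eqref{eq:reference} and let $v$ solve $v_t=\mcf[v]+\mcd[v]+\lambda\td$, where $d=u-v$ and $\lambda>0$. Then
\[
\|d(t)\|\le e^{-\gamma_{\mathrm{AOT}}t}\|d(0)\|,\qquad
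\gamma_{\mathrm{AOT}}=\lambda-L-\frac{\lambda^2}{4K}.
\]
\end{proposition}

\begin{proof}
The error satisfies $d_t+\lambda d=\mcf[u]-\mcf[v]+\lambda(d-\td)+\mcd[d]$. Pairing with $d$, and using the Lipschitz bound for the pair $u$, $v$, we get
\[
\frac12\ddt\|d\|^2+(\lambda-L)\|d\|^2
\le\lambda Ch\|d\|\,\|\nabla d\|-\mu\|\nabla d\|^2
\le\frac{\lambda^2}{4K}\|d\|^2 .
\]
Hence $e^{2\gamma_{\mathrm{AOT}}t}\|d(t)\|^2$ is nonincreasing.
\end{proof}

\end{document}
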